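# When a slower server loses fewer customers: the optimal traffic intensity for an M/G/1/N queue with vacations

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the M/G/1/N queue with multiple vacations and exhaustive service, we study the constant server speed that minimizes the loss probability. Let $T_n$ be the probability that at least $n$ customers arrive during a residual vacation. For arbitrary service and vacation distributions with finite means, some finite speed beats instantaneous service if $T_{N-1}/T_N<2-T_N$. None does if $N$ is large and this ratio is at least $2+K_0/N$, where $K_0$ is an absolute constant. For exponential service the first condition is necessary and sufficient. Suppose next that the service time has an exponential moment and that the mean residual vacation has a limit. As $N\to\infty$, the optimal traffic intensity tends to $0$, to a point of $(0,1)$, or to $1$, according as this limit is at most the mean interarrival time, larger but finite, or infinite. In each case we obtain the exact asymptotics of the minimal loss probability. For an unbounded, regularly varying mean residual vacation, they change form at Weibull index $1/2$.

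## 1. Introduction

The loss probability of a finite queue is the long-run fraction of customers who find the system full. It is usually reduced by adding waiting places or by speeding up the server. When the server takes vacations, the second remedy can fail. A fast server empties the system often and so starts many vacations, and a long vacation fills the buffer. We ask when a slower server loses fewer customers, which speed is best, and how much is gained.

The model is the M/G/1/N-(V, E)-queue of [10]. Arrivals are Poisson, and the unit of time is chosen so that their rate is $1$. The system holds at most $N$ customers, including the one in service. When it empties, the server takes i.i.d. vacations, distributed as $V$ with $0<E[V]<\infty$, until it returns to a nonempty system. Service times are distributed as
$$S=\rho X,\qquad X\ge0,\quad E[X]=1 .$$
The distributions of $X$ and $V$ are fixed, and the traffic intensity $\rho\ge0$, which is the reciprocal of the speed, is to be chosen. The value $\rho=0$ means instantaneous service. Write $P_N(\rho)$ for the loss probability, $P_N^*$ for its minimum over $\rho\geq 0$, and $\rho_N^*$ for any minimizer.

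Let $V_e$ have the equilibrium density $v_e(x)=\overline V(x)/E[V]$, where a bar denotes a tail function. Let $Y$ be the number of arrivals during $V_e$. For $n\in\mathbb Z$ put
$$T_n=P(Y\ge n),\qquad F_n=1-T_n,\qquad r_n=T_{n-1}/T_n .$$
We will see that $P_N(0)=T_N$. The mean residual vacation is $m(x)=E[V-x\mid V>x]$, defined below the right endpoint $x_V\le\infty$ of $V$. Finally, set $b=E[X^2]/2$.

Exact formulas for the loss probability were given by Lee [9], Keilson and Servi [8], and Frey and Takahashi [5]. Liu and Zhao [10] found its asymptotics as $N\to\infty$ with $\rho$ fixed, extending work of Baiocchi [1] on the queue without vacations. Our question comes from comparing two of their theorems. If $\overline V$ is regularly varying with index below $-1$ and $\overline X=o(\overline V)$, their Theorem 3.2(iii) says that $P_N(\rho)\sim(1-\rho)T_N$ for $\rho<1$. This *decreases* in $\rho$. Their Theorem 3.3 says that $P_N(1)\sim b/N$ when $b<\infty$, whatever the vacations are. Neither theorem locates the optimum, which turns out to lie between these two regimes.

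Miyazawa and Shanthikumar [12] compared loss probabilities, including those of vacation models, in the convex order. That comparison keeps the mean fixed. Sarkar and Zangwill [14] found that shorter setups or faster processing can increase the work in process in cyclic production systems, and Cooper, Niu and Srinivasan [4] characterized the setup anomaly. Those results concern mean delays in polling systems with infinite buffers. In the present model with an infinite buffer, a slower server always lengthens the queue, by the decomposition of Fuhrmann and Cooper [6]. We know of no earlier determination of the speed that minimizes the loss probability.

The main results are as follows.

1. For all $X$ and $V$, whether slowing helps is decided by comparing $r_N$ with $2$, apart from a window of width $O(1/N)$ for large $N$. If $m(x)\le1$ for all $x$, a faster server is always better (Theorem 3.1).
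2. If $X$ has an exponential moment and $r_n\to r$, then $\rho_N^*$ tends to $0$, to an interior point, or to $1$, according as $r\ge2$, $1<r<2$, or $r=1$. The exact asymptotics of $P_N^*$ are found in each case (Theorems 4.1 and 4.2).
3. If $X$ has an exponential moment and $m$ is regularly varying and tends to infinity, both $1-\rho_N^*$ and $P_N^*$ have explicit asymptotics (Theorem 4.3). For regularly varying $\overline V$, optimal slowing divides the loss probability by a factor of order $N/\log N$. Theorem 4.4 treats regularly varying service times of tail index above $2$ that are lighter than such vacations.
4. For exponential service the optimum is unique and the criterion is exact for every $N$ (Theorem 5.1). The minimum over all service distributions is given in Theorem 5.2.

Section 2 relates the model to the queue without vacations. Section 3 treats a fixed capacity, and Section 4 lets the capacity grow. Section 5 considers exponential and constant service times, and Section 6 concludes. The Appendix states the standard results that we use.

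## 2. Connection with the queue without vacations

Let $\Gamma_n$ be a sum of $n$ independent exponential variables of mean $1$. For $n\ge1$,
$$T_n=E[\overline V_e(\Gamma_n)],\qquad P(Y=n-1)=E[v_e(\Gamma_n)],\qquad r_n-1=\frac{E[v_e(\Gamma_n)]}{E[\overline V_e(\Gamma_n)]}. \tag{2.1}$$
Thus $0<T_n<1$, and $P(Y=n)$ is nonincreasing in $n\ge0$. Note also that $v_e=\overline V_e/m$ on $[0,x_V)$.

Let $A(z)=\sum a_kz^k=E[e^{-\rho X(1-z)}]$ and $\bar a_k=\sum_{i>k}a_i$, so that $\sum\bar a_k=\rho$. For every $\rho\ge0$ define the power series
$$U(z)=\sum u_kz^k=\frac{1-z}{A(z)-z}=\frac1{1-\sum\bar a_kz^k},\qquad C(z)=\sum c_kz^k=A(z)U(z)=1-z+zU(z). \tag{2.2}$$
Their coefficients are nonnegative, and $c_0=1$.

For $\rho<1$, let $Q$ and $M$ have generating functions $(1-\rho)C$ and $(1-\rho)U$, and take them independent of $Y$. Then $Q$ is the stationary number in the ordinary M/G/1 queue. By (2.2),
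$$P(Q\ge1)=\rho,\qquad P(Q\ge k)=P(M\ge k-1)\quad(k\ge2). \tag{2.3}$$

We work with the odds $\ell_N=P_N/(1-P_N)$. They have the same minimizers as $P_N$, and are asymptotic to $P_N$ when either tends to zero. The first lemma restates known formulas.

**Lemma 2.1.** *For $\rho\ge0$,*
$$\ell_N(\rho)=\rho-1+\frac1{w_N(\rho)},\qquad w_N(\rho)=\sum_{k\ge0}c_kF_{N-k}. \tag{2.4}$$
*For $\rho<1$,*
$$\ell_N(\rho)=(1-\rho)\frac{p}{1-p},\qquad p=P(Q+Y\ge N)=E[T_{N-Q}]. \tag{2.5}$$

*Proof.* Let $\nu_0=E[e^{-V}]$, and let $\pi$ be the invariant measure of the departure-epoch chain with an infinite buffer. By [5] and [10, Section 2],
$$\frac1{1-P_N}=\rho+\frac{E[V]\,\pi_0}{(1-\nu_0)\sum_{j<N}\pi_j},\qquad \sum_j\pi_jz^j=\frac{\pi_0\,(1-E[e^{-V(1-z)}])\,A(z)}{(1-\nu_0)(A(z)-z)} .$$
Since $1-E[e^{-V(1-z)}]=E[V](1-z)E[z^Y]$, this gives (2.4). For $\rho<1$ we have $(1-\rho)w_N=1-p$, which gives (2.5). ∎

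In particular $P_N(0)=T_N$. Also, $P_N$ is continuous and $P_N(\rho)\ge1-1/\rho$, so the minimum is attained.

The odds $\ell_N^0$ of the queue without vacations are obtained by taking $Y=0$. By (2.4), $\ell_N\ge\ell_N^0$. For $\rho<1$, the inequality $1-p\le F_NP(Q<N)$ and (2.5) give the stronger bound
$$\ell_N(\rho)\ge(1-\rho)T_N+\ell_N^0(\rho). \tag{2.6}$$

**Lemma 2.2.** *With $j\vee1=\max(j,1)$,*
$$w_N'(\rho)\le\sum_{i,j\ge0}c_ic_jF_{N-i-(j\vee1)} . \tag{2.7}$$
*Moreover $w_N(0)=F_N$, $w_N'(0)=F_{N-1}$, and $\ell_N^0$ is nondecreasing in $\rho$.*

*Proof.* We have $\partial_\rho A=-(1-z)D$, where $D(z)=E[Xe^{-\rho X(1-z)}]$. Hence $\partial_\rho C=zDU^2$. At $\rho=0$ this equals $z$, and $C=1$, which gives the two values at $0$.

The series $D$ is obtained from $A$ by size-biasing $X$, so it generates a stochastically larger distribution. Since $F_{N-k}$ is nonincreasing in $k$, replacing $D$ by $A$ can only increase the expression for $w_N'$. By (2.2),
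$$zAU^2=C\,(C-1+z)=\sum_{i,j}c_ic_jz^{i+(j\vee1)},$$
and (2.7) follows.

The argument also applies when $Y=0$, that is, when $F_n=\mathbf 1\{n\ge1\}$. In that case $F_{N-i-(j\vee1)}\le F_{N-i}F_{N-j}$. So $w_N'\le w_N^2$, and $(\ell_N^0)'\ge0$. ∎

The next lemma is a convex-order comparison of the kind proved in [12]. We include its short proof.

**Lemma 2.3.** *For fixed $\rho$, $N$ and $V$, the loss probability is smallest when $X\equiv1$.*

*Proof.* For $\rho>0$, the number $\bar a_k/\rho$ is the probability of $k$ arrivals during an equilibrium service time $S_e$. Therefore
$$\sum_{k\le n}u_k=\sum_{j\ge0}\rho^j\,P(\text{at most $n$ arrivals during $j$ independent copies of }S_e).$$
By Jensen's inequality, $P(S_e>x)=E[(S-x)^+]/\rho$ is smallest for constant $S$. So $X\equiv1$ maximizes all partial sums of $(u_k)$, and hence, by (2.2), those of $(c_k)$. It therefore maximizes $w_N=\sum_jP(Y=j)\sum_{k<N-j}c_k$. ∎

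We say that $X$ is *light-tailed* if $\phi(\theta)=\log E[e^{\theta X}]$ is finite for some $\theta>0$. The following uniform Cramér–Lundberg estimate is a queue-length version of a known result for waiting times; see [3] and [13, Theorem 2.5].

**Lemma 2.4.** *Let $X$ be light-tailed. The equation $A(e^\gamma)=e^\gamma$ defines a bijection $\rho\mapsto\gamma(\rho)$ from an interval $(1-\varepsilon,1)$ onto an interval $(0,\varepsilon')$. As $\rho\uparrow1$,*
$$1-\rho\sim b\gamma,\qquad \sup_{k\ge0}\big|e^{\gamma k}P(Q\ge k)-1\big|\to0 . \tag{2.8}$$
*For every $\rho_0<1$ close enough to $1$,*
$$\ell_N(\rho)\ge\tfrac12(1-\rho_0)e^{-\gamma(\rho_0)N}\qquad\text{for all }N\ge1,\ \rho\ge\rho_0 . \tag{2.9}$$

*Proof.* The equation reads $\rho=\phi^{-1}(\gamma)/(e^\gamma-1)$. The right side is analytic at $0$ and equals $1-b\gamma+O(\gamma^2)$. This gives the bijection and the first relation in (2.8).

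The numbers $\bar a_ke^{\gamma k}$ sum to $1$. Let $O_n$ be the overshoot above $n$ of a renewal process with this step distribution. Since $M$ is a geometric sum with step distribution $\bar a_k/\rho$, a change of measure gives
$$P(M>n)=e^{-\gamma n}E[e^{-\gamma O_n}],\qquad n\ge0 .$$
As $\rho\uparrow1$, the first two moments of the steps converge to finite positive limits. So $E[O_n]$ is uniformly bounded by Theorem A.1, and $P(M>n)=e^{-\gamma n}(1+O(\gamma))$ uniformly in $n$. With (2.3), this proves (2.8).

Finally, $\ell_N(\rho)\ge\ell_N^0(\rho_0)$ by Lemma 2.2. Now (2.5) with $Y=0$ and (2.8) give (2.9). ∎

## 3. Dependence on the traffic intensity for a fixed capacity

No tail conditions on $X$ or $V$ are imposed in this section.

**Theorem 3.1.**

*(i) If $r_N<2-T_N$, then $P_N'(0)<0$. Hence $\rho_N^*>0$ and $P_N^*<P_N(0)$.*

*(ii) There are constants $K_0$ and $N_0$, independent of $X$ and $V$, with the following property. If $N\ge N_0$ and $r_N\ge2+K_0/N$, then $P_N(\rho)>P_N(0)$ for all $\rho>0$.*

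*(iii) If $r_n\ge2$ for $1\le n\le N$, then $P_N$ is strictly increasing on $[0,\infty)$. This holds for every $N$ if $m(x)\le1$ for all $x<x_V$.*

*Proof.* (i) By Lemmas 2.1 and 2.2, $\ell_N'(0)=1-F_{N-1}/F_N^2$. The inequality $F_{N-1}>F_N^2$ is equivalent to $r_N<2-T_N$.

(ii) By Lemma 2.3 we may take $X\equiv1$. Fix $\rho_0<1$ for which (2.9) holds and $\gamma(\rho_0)<\frac14\log\frac32$. We first find an integer $K$ such that
$$g_K(\rho):=(1-\rho)E\big[2^{\min(Q,K)}\big]>1\qquad(0<\rho\le\rho_0). \tag{3.1}$$
By (2.2) and (2.3),
$$P(Q\ge2)=1-(1-\rho)e^\rho=\tfrac12\rho^2+\tfrac13\rho^3+O(\rho^4),$$
$$P(Q\ge3)=1-(1-\rho)(e^{2\rho}-\rho e^\rho)=\tfrac16\rho^3+O(\rho^4).$$
Hence $g_3(\rho)=1+\rho^3/3+O(\rho^4)$, and $g_3>1$ on some interval $(0,\rho_1]$.

The continuous functions $g_K$ increase with $K$ to $(1-\rho)^2C(2)$. This limit is infinite for $\log2\le\rho<1$. For $0<\rho<\log2$ it equals
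$$\frac{(1-\rho)^2e^\rho}{2-e^\rho}>1, \tag{3.2}$$
where the inequality is equivalent to $e^{-\rho}<1-\rho+\rho^2/2$. Compactness of $[\rho_1,\rho_0]$ now gives (3.1) for some $K\ge3$.

Next we show that $r_N$ controls the earlier ratios. By (2.1),
$$(n-1)!\,T_n=\int_0^\infty x^{n-1}e^{-x}\overline V_e(x)\,dx ,$$
which is log-convex in $n\ge1$ by the Cauchy–Schwarz inequality. Therefore
$$r_n\ge r_N\,\frac{n-1}{N-1}\qquad(2\le n\le N). \tag{3.3}$$
Take $K_0=4K$ and $N\ge2K$, and suppose that $r_N\ge2+K_0/N$. For $N-K<n\le N$, (3.3) gives $r_n\ge(2+4K/N)(1-K/N)\ge2$. So $T_{N-k}\ge2^{\min(k,K)}T_N$ for all $k\ge0$. For $0<\rho\le\rho_0$, (2.5) and (3.1) yield
$$\ell_N(\rho)\ge g_K(\rho)\,T_N/F_N>\ell_N(0).$$

By (3.3) we also have $r_n\ge3/2$ for at least $N/4$ indices $n\le N$. Thus $T_N\le(2/3)^{N/4}$. By (2.9) and the choice of $\rho_0$, it follows that $\ell_N(\rho)>T_N/F_N$ for all $\rho\ge\rho_0$, once $N$ exceeds an absolute constant.

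(iii) The hypothesis says that $F_{n-1}\le2F_n-1$ for $1\le n\le N$. In particular, $F_{n-1}\le F_n^2$ for all $n\le N$. We need to show that $w_N'<w_N^2$. After symmetrizing (2.7), it suffices to prove
$$F_{N-i-(j\vee1)}+F_{N-j-(i\vee1)}\le2F_{N-i}F_{N-j}\qquad(0\le i\le j), \tag{3.4}$$
with strict inequality for $i=j=0$. There are three cases.

- If $i=j=0$, then $F_{N-1}\le2F_N-1<F_N^2$.
- If $i\ge1$, then $F_{N-i-j}\le F_{N-j-1}\le F_{N-j}^2\le F_{N-i}F_{N-j}$.
- If $i=0<j$, the left side of (3.4) is at most $F_{N-j}(1+F_{N-j})$, and $1+F_{N-j}\le1+F_{N-1}\le2F_N$.

This proves (3.4). Finally, if $m\le1$ then $v_e\ge\overline V_e$, and (2.1) gives $r_n\ge2$ for all $n\ge1$. ∎

**Remark 3.1.** The threshold corresponds to vacations whose tail is as heavy as that of an interarrival time. If $E[e^{\theta V}]=\infty$ for some $\theta<1$, then $\sum T_nz^n$ has radius of convergence below $2$. So $\liminf r_n<2$, and slowing helps for infinitely many $N$. Likewise, if $E[e^{\theta V}]<\infty$ for some $\theta>1$, instantaneous service is optimal for infinitely many $N$.

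## 4. Asymptotic behavior of the optimal traffic intensity

We now assume that $r_n\to r\in[1,\infty]$, and treat $r>1$ and $r=1$ separately. The following lemma expresses the assumption in terms of $V$.

**Lemma 4.1.** *(i) If $m(x)\to m_\infty\in[0,\infty]$ as $x\uparrow x_V$, then $r_n\to1+1/m_\infty$.*

*(ii) If $m_\infty=\infty$ and $m$ is regularly varying, then $\log r_n\sim1/m(n)$.*

*Proof.* For $0<x<x'<x_V$ we have $T_n\ge\overline V_e(x')P(\Gamma_n\le x')$, and $P(\Gamma_n\le x)=o(P(\Gamma_n\le x'))$. So the event $\{\Gamma_n\le x\}$ contributes $o(T_n)$ to both expectations in the last formula of (2.1). Since $v_e=\overline V_e/m$, part (i) follows.

In case (ii), $r_n\to1$, so $T_n=e^{-o(n)}$. The event $\{|\Gamma_n-n|>\varepsilon n\}$ has exponentially small probability, so it contributes $o(T_n/m(n))$ to both expectations. On its complement, $m(\Gamma_n)/m(n)=1+O(\varepsilon)+o(1)$ by Theorem A.2(i). Letting $\varepsilon\downarrow0$ gives $r_n-1\sim1/m(n)$. ∎

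If $r<\infty$, then $T_{N-k}/T_N\to r^k$ for each $k$. For every $\varepsilon>0$ there is also a constant $c_\varepsilon$ such that
$$T_{N-k}/T_N\le c_\varepsilon(r+\varepsilon)^k\qquad(N\ge1,\ k\ge0). \tag{4.1}$$

### 4.1 The case when $r>1$

For $1<r<\infty$ and $0\le\rho<1$, define $g(\rho)=(1-\rho)E[r^Q]$. By (2.2),
$$g(\rho)=\frac{(1-\rho)^2(r-1)A(r)}{r-A(r)}\quad\text{if }A(r)<r,\qquad g(\rho)=\infty\quad\text{otherwise}.$$
Up to normalization, this is the constant that appears for fixed $\rho$ in [10, Theorem 3.1(i)].

**Theorem 4.1.**

*(i) If $2<r\le\infty$, then $\rho_N^*=0$ and $P_N^*=T_N$ for all large $N$.*

*(ii) If $r=2$ and $X$ is light-tailed, then $\rho_N^*\to0$ and $P_N^*\sim T_N$.*

*(iii) If $1<r<2$ and $X$ is light-tailed, then $g$ has a unique minimizer $\rho^*$. It satisfies $0<\rho^*<1$ and $g(\rho^*)<1$, and*
$$\rho_N^*\to\rho^*,\qquad P_N^*\sim g(\rho^*)\,T_N .$$

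*Proof.* Part (i) follows from Theorem 3.1(ii). Let $1<r\le2$, and put $\rho_r=\sup\{\rho:A(r)<r\}$. Then $\rho_r>0$ because $X$ is light-tailed. Also $\rho_r<1$, because $A(r)\ge e^{\rho(r-1)}$ and $e^{r-1}>r$. The function $g$ is continuous from $[0,\rho_r]$ to $(0,\infty]$, and is infinite beyond $\rho_r$. So its minimum is attained and equals its infimum over $[0,\rho_r)$.

For fixed $\rho<\rho_r$, we have $E[(r+\varepsilon)^Q]<\infty$ for small $\varepsilon$. By (2.5), (4.1) and dominated convergence, $\ell_N(\rho)/T_N\to g(\rho)$. Hence $\limsup P_N^*/T_N\le\min g$.

Choose $\rho_0$ in (2.9) with $\gamma(\rho_0)<\log r$. Since $T_N=r^{-N+o(N)}$, we have $\rho_N^*<\rho_0$ for large $N$. If $\rho_N^*\to\rho$ along a subsequence, then (2.5) and Fatou's lemma give $\liminf P_N^*/T_N\ge g(\rho)$ along it. Thus $P_N^*/T_N\to\min g$, and every limit point of $\rho_N^*$ minimizes $g$.

If $r=2$, then $A(2)\ge e^\rho$ and (3.2) show that $g(\rho)>1=g(0)$ for $0<\rho<1$. This proves (ii).

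If $r<2$, then $g'(0)=r-2<0$, so $y:=\min g<1$ and the minimizers are positive. The inequality $g(\rho)\le y$ is equivalent to
$$\phi((r-1)\rho)+\log\Big(1+\frac{(r-1)(1-\rho)^2}{y}\Big)\le\log r, \tag{4.2}$$
and the same holds with strict inequalities. Suppose that $\rho_1<\rho_2$ both minimize $g$. Since $\phi\ge0$ on $[0,\infty)$, (4.2) gives $(r-1)(1-\rho_1)^2/y\le r-1<1$. The function $\log(1+x^2)$ is strictly convex on $[0,1]$, and $\phi$ is convex. So the left side of (4.2) is strictly convex on $[\rho_1,\rho_2]$. This forces $g<y$ between the two points, a contradiction. ∎

### 4.2 The case when $r=1$

Here the optimal load approaches $1$, so estimates for fixed $\rho$ no longer suffice. Let $G$ be geometric, with $P(G\ge k)=e^{-\gamma k}$ for $k\geq 0$. Define
$$\Psi_N(\gamma)=\gamma\,E\big[e^{-\gamma(N-Y)^+}\big]=\gamma\,E[T_{N-G}],\qquad \psi_N=\min_{\gamma\ge1/N}\Psi_N(\gamma).$$
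These quantities depend on the vacations only.

**Theorem 4.2.** *Let $X$ be light-tailed and $r=1$. Then*
$$P_N^*\sim b\,\psi_N,\qquad P_N^*=o\big(\min\{T_N,1/N\}\big),\qquad \rho_N^*\to1,\qquad N(1-\rho_N^*)\to+\infty .$$
*Moreover, $\Psi_N(\gamma(\rho_N^*))\sim\psi_N$.*

*Proof.* For fixed $K\ge1$, bounded convergence gives $N\Psi_N(K/N)\to Ke^{-K}$. Hence $\psi_N=o(1/N)$. For fixed $\gamma>0$, (4.1) and dominated convergence give $\Psi_N(\gamma)\sim\gamma T_N$. Hence $\psi_N=o(T_N)$.

By (2.8), as $\rho\uparrow1$ the probability $p$ in (2.5) satisfies
$$p=(1+o(1))\,\Psi_N(\gamma(\rho))/\gamma(\rho),\qquad\text{uniformly in }N. \tag{4.3}$$
Let $\gamma_N$ attain $\psi_N$. Since $\Psi_N(\gamma)\ge\gamma T_N$, we have $\gamma_N\to0$. Take the load $\rho$ with $\gamma(\rho)=\gamma_N$. Then $p\sim\psi_N/\gamma_N\le N\psi_N\to0$, so $\ell_N(\rho)\sim b\psi_N$. Therefore $P_N^*\le(1+o(1))b\psi_N$.

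Now apply (2.9) with $\rho_0=1-K/N$. It shows that $N\ell_N(\rho)$ is bounded away from zero on $\rho\ge1-K/N$ for large $N$. As $P_N^*=o(1/N)$ and $K$ is arbitrary, $N(1-\rho_N^*)\to+\infty$. As $P_N^*=o(T_N)$, (2.6) gives $\rho_N^*\to1$.

Thus, for large $N$, $\gamma(\rho_N^*)$ is defined and exceeds $1/N$. By (2.5) and (4.3),
$$\ell_N(\rho_N^*)\ge(1+o(1))\,b\,\Psi_N(\gamma(\rho_N^*))\ge(1+o(1))\,b\,\psi_N .$$
Together with the upper bound, this proves the remaining assertions. ∎

**Theorem 4.3.** *Let $X$ be light-tailed. Suppose that $m(x)\to\infty$ and that $m$ is regularly varying with index $1-\beta$, where $0\le\beta\le1$. Put $H_N=\log(1/T_N)$. Then*
$$1-\rho_N^*\sim b\,\max(1,2\beta)\,\frac{H_N}{N},\qquad \frac{P_N^*}{P_N(0)}\sim b\,\kappa(\beta)\,\frac{H_N}{N}, \tag{4.4}$$
*where*
$$\kappa(\beta)=\begin{cases}1/(1-\beta),&0\le\beta\le1/2,\\ 4\beta,&1/2\le\beta\le1.\end{cases}$$

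*Proof.* Put $h_n=\log r_n$ and $\eta_N=H_N/N$. Then $H_N=\sum_{n=1}^Nh_n\to\infty$, and $H_n=0$ for $n\le0$. By Lemma 4.1 and Theorem A.2, the sequences $h_n$ and $H_n$ are regularly varying with indices $\beta-1$ and $\beta$. Also $\eta_N\to0$ and $h_N/\eta_N\to\beta$.

We need two estimates. First, $K/\eta_N=o(N)$ for each fixed $K$, so
$$H_N-H_{N-k}=\beta\eta_Nk+o(1)\qquad\text{uniformly for }0\le k\le K/\eta_N . \tag{4.5}$$
Second, for each $\varepsilon>0$ and all large $N$,
$$H_N-H_{N-k}\le(1+\varepsilon)\eta_Nk\qquad\text{for all }k\ge0 . \tag{4.6}$$
To prove (4.6), choose $d\in(0,1)$ with $(1-d)^{-1}<1+\varepsilon$, and split the range of $k$.

- For $k\le dN$, every $h_n$ with $N-k<n\le N$ is at most $(1+o(1))(1-d)^{-1}\eta_N$.
- For $dN\le k\le N$, note that $H_{\lfloor yN\rfloor}/H_N\to y^\beta\ge y$ for $0<y\le1$. Monotonicity then gives $H_{N-k}/H_N\ge1-k/N-o(1)$ uniformly in $k$, which suffices.
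- For $k>N$, the left side of (4.6) equals $\eta_NN$.

Now write $\gamma=t_N\eta_N$ with $t_N\ge1/H_N$, and set
$$R_N=\frac{\Psi_N(t_N\eta_N)}{\eta_NT_N}=t_N\,E\big[e^{H_N-H_{N-G}}\big].$$
Suppose that $t_N\to t\in[0,\infty]$, possibly along a subsequence. If $t=\infty$, then $R_N\ge t_N\to\infty$. If $t<1$, the event $\{G\ge N\}$ gives $R_N\ge H_N^{-1}e^{(1-t_N)H_N}\to\infty$.

If $1\le t<\infty$, then $\eta_NG$ converges in distribution to an exponential variable of rate $t$. By (4.5) and Fatou's lemma,
$$\liminf R_N\ge\frac{t^2}{t-\beta},$$
with the right side read as $\infty$ when $t=\beta$. If $t>1$, choose $\varepsilon$ with $(1+\varepsilon)^2<t$. By (4.6), the variables $e^{H_N-H_{N-G}}$ have bounded moments of order $1+\varepsilon$. They are thus uniformly integrable, and $R_N\to t^2/(t-\beta)$.

On $[1,\infty)$ the function $t^2/(t-\beta)$ has its unique minimum at $t=\max(1,2\beta)$. The minimum value is $\kappa(\beta)$, which is also the infimum over $t>1$. Hence $\psi_N\sim\kappa(\beta)\eta_NT_N$. Moreover, every sequence with $\Psi_N(t_N\eta_N)\sim\psi_N$ has $t_N\to\max(1,2\beta)$. Theorem 4.2 and (2.8) now give (4.4). ∎

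**Remark 4.1.** The two forms of (4.4) have different causes. For $\beta<1/2$, the server slows until overflow by ordinary congestion, of probability about $e^{-\gamma N}$, becomes as likely on the logarithmic scale as overflow in a vacation. For $\beta>1/2$ it stops earlier, at $\gamma\sim2/m(N)$. The limiting factor is then overflow caused jointly by a long vacation and by the congestion that follows it.

**Example 4.1.** Let $X$ be light-tailed.

(a) Let $\overline V$ be regularly varying with index $-\alpha$, where $\alpha>1$. Then $m(x)\sim x/(\alpha-1)$ and $\beta=0$. By (2.1) and the concentration of $\Gamma_N$,
$$T_N\sim\overline V_e(N)\sim\frac{N\overline V(N)}{(\alpha-1)E[V]} . \tag{4.7}$$
Therefore
$$1-\rho_N^*\sim b(\alpha-1)\frac{\log N}{N},\qquad P_N^*\sim\frac{b}{E[V]}\,\overline V(N)\log N .$$
Every fixed $\rho<1$ gives a loss probability of order $N\overline V(N)$, and $\rho=1$ gives order $1/N$. The optimal load improves the polynomial rate of both.

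(b) Let $\overline V(x)=e^{-x^\beta}$, where $0<\beta<1$. Then $m(x)\sim x^{1-\beta}/\beta$ and $H_N\sim N^\beta$. Therefore
$$1-\rho_N^*\sim b\max(1,2\beta)N^{\beta-1},\qquad P_N^*/P_N(0)\sim b\,\kappa(\beta)N^{\beta-1}.$$

A heavy service tail adds a second term to the minimum in Example 4.1(a).

**Theorem 4.4.** *Let $\overline V$ and $\overline X$ be regularly varying with indices $-\alpha$ and $-\delta$, where $\alpha>1$ and $\delta>2$. Suppose that $\overline X=o(\overline V)$. Then $\rho_N^*\to1$ and*
$$P_N^*\sim E[(X-N)^+]+\frac{b}{E[V]}\,\overline V(N)\log N .$$

*Proof.* Call the two terms $\xi_N$ and $\zeta_N$. By (4.7), both are $o(T_N)$, and
$$\zeta_N\sim b(\alpha-1)T_N\frac{\log N}{N}=N^{-\alpha+o(1)} .$$
For $t>0$ put $\rho_N(t)=1-tb\log N/N$. The variable $M$ is Poisson with random mean $\rho W$, where $W$ is as in Theorem A.3. At $\rho=\rho_N(t)$, (2.3) and Poisson concentration give, for $0<\varepsilon<y$ and some $c>0$,
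$$(1-o(1))P(W>(y+\varepsilon)N)\le P(Q\ge yN)\le P(W>(y-\varepsilon)N)+e^{-cN}.$$
Apply Theorem A.3 and let $\varepsilon\downarrow0$. For fixed $t,y>0$ we obtain
$$(1-\rho)P(Q\ge yN)=(1+o(1))\,y^{1-\delta}\xi_N+N^{-1-ty+o(1)} . \tag{4.8}$$
Since $\delta>2$, this also shows that $P(Q\ge yN)\to0$.

For the upper bound, take $y<1$ and $ty>\alpha-1$. In (2.5),
$$p\le P(Q\ge yN)+P(Y\ge yN)+P(Q\ge(1-y)N)\,P(Y\ge(1-y)N).$$
The last term is $o(T_N)$. Hence
$$\ell_N(\rho_N(t))\le(1+o(1))\Big(y^{1-\delta}\xi_N+\frac{t\,y^{1-\alpha}}{\alpha-1}\,\zeta_N\Big).$$
Letting $y\uparrow1$ and $t\downarrow\alpha-1$ gives $P_N^*\le(1+o(1))(\xi_N+\zeta_N)$. In particular $P_N^*=o(T_N)$. So (2.6) and $P_N(\rho)\ge1-1/\rho$ imply $\rho_N^*\to1$.

For the lower bound, fix $0<t<\alpha-1$ and $0<\rho_0<1$. If $\rho_N^*\ge\rho_N(t)$, then Lemma 2.2 and (4.8) with $y=1$ give
$$\ell_N(\rho_N^*)\ge\ell_N^0(\rho_N(t))\ge(1+o(1))\xi_N+N^{-1-t+o(1)}\ge(1+o(1))(\xi_N+\zeta_N).$$
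If $\rho_N^*<\rho_N(t)$ and $N$ is large, then (2.6) and Lemma 2.2 give
$$\ell_N(\rho_N^*)\ge(1+o(1))\frac{t}{\alpha-1}\,\zeta_N+\ell_N^0(\rho_0).$$
By [10, Theorem 4.1(i)], $\ell_N^0(\rho_0)\sim E[(\rho_0X-N)^+]\sim\rho_0^\delta\xi_N$. Letting $t\uparrow\alpha-1$ and $\rho_0\uparrow1$ completes the proof. ∎

## 5. Exponential and constant service times

For exponential service there is no gap between parts (i) and (ii) of Theorem 3.1.

**Theorem 5.1.** *Let $X$ be exponential, let $V$ be arbitrary, and let $N\ge2$. Then $\ell_N$ is strictly convex on $[0,\infty)$, so $\rho_N^*$ is unique. It is positive if and only if $r_N<2-T_N$. In that case it is the unique positive root of*
$$\sum_{k=1}^{N-1}k\rho^{k-1}F_{N-k}=\Big(\sum_{k=0}^{N-1}\rho^kF_{N-k}\Big)^2 .$$

*Proof.* Here $C(z)=1/(1-\rho z)$, so $w_N=\sum_{k<N}\rho^kF_{N-k}$. For $\rho>0$, define $J$ by $P(J=k)=\rho^kF_{N-k}/w_N$. Then
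$$\ell_N''(\rho)=\frac{2E[J]^2-E[J(J-1)]}{\rho^2w_N}.$$
The numerator is positive by a classical moment inequality for log-concave distributions (see [7]), which we verify.

The sequence $(F_n)_{n\ge0}$ is concave, because $P(Y=n)$ is nonincreasing. So $J$ is log-concave, and $P(J=k+i)/P(J=k)$ is nonincreasing in $k$ on the support of $J$. It follows that $s_k=P(J\ge k)$ satisfies $s_{i+j}\le s_is_j$. The inequality is strict for $i=j=N-1$. Thus
$$E[J]^2=\sum_{i,j\ge1}s_is_j>\sum_{i,j\ge1}s_{i+j}=\tfrac12E[J(J-1)] .$$
This proves strict convexity. The other assertions follow from $\ell_N'=1-w_N'/w_N^2$ and the value of $\ell_N'(0)$ found in Section 3. ∎

**Example 5.1.** Let $X$ be exponential, and let $V$ be exponential with mean $v$. Then $T_n=q^n$ with $q=v/(1+v)$. Slowing helps exactly when
$$q+q^2+\dots+q^N>1 .$$
For $N=2$ and $v=3$, instantaneous service gives $P_2(0)=9/16$, while $\rho_2^*=1/4$ gives $P_2^*=5/9$. For $N=2$ and $v=9$, we get $\rho_2^*=\sqrt{10}-1.9>1$, so it is optimal to overload the queue.

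For $v>1$, Theorem 4.1 applies with $r=1+1/v$ and $g(\rho)=(1-\rho)^2/(1-\rho r)$. It gives
$$\rho_N^*\to\frac{v-1}{v+1},\qquad \frac{P_N^*}{P_N(0)}\to\frac{4v}{(v+1)^2}.$$

Finally, we allow the whole service distribution to be chosen.

**Theorem 5.2.** *For every $V$ and $N$, the minimum of the loss probability over all service distributions with finite mean is attained by a constant service time, possibly zero. If $r_n\to1$, this minimum is asymptotic to $\psi_N/2$. If $V$ satisfies the hypotheses of Theorem 4.3, it is asymptotic to*
$$\frac{\kappa(\beta)}{2}\,\frac{T_N\log(1/T_N)}{N}.$$

*Proof.* Apply Lemma 2.3, and then Theorems 4.2 and 4.3 with $X\equiv1$ and $b=1/2$. ∎

## 6. Conclusions

In the M/G/1/N-(V, E)-queue, the fastest server need not lose the fewest customers. For light-tailed service and a mean residual vacation with a limit, the optimal load stays away from zero as $N\to\infty$ exactly when that limit exceeds the mean interarrival time. When the limit is infinite, the optimal load approaches $1$, and the ratio of the minimal loss probability to that of instantaneous service tends to zero.

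Some cases are not settled here. For nonexponential service, Theorem 3.1 gives no general answer inside the window $2-T_N\le r_N<2+K_0/N$, or above it when $N<N_0$. For a prescribed heavy-tailed $X$, the minimum is evaluated only under the hypotheses of Theorem 4.1(i) or Theorem 4.4. Speeds that depend on the queue length have not been considered.

## Appendix

**Theorem A.1** (Lorden [11]). *Let a renewal process have nonnegative steps distributed as $Z$, with $E[Z]>0$ and $E[Z^2]<\infty$. For $x\ge0$, let $O_x$ be the amount by which the first partial sum greater than $x$ exceeds $x$. Then $E[O_x]\le E[Z^2]/E[Z]$.*

**Theorem A.2** ([2, Sections 1.5 and 1.9]). *Let $f$ be regularly varying with index $a$.*

*(i) $f(yx)/f(x)\to y^a$ uniformly for $y$ in compact subsets of $(0,\infty)$.*

*(ii) If $a\ge-1$ and $0\leq h_n\sim f(n)$, then $\sum_{j\le n}h_j$ is regularly varying with index $a+1$, and $nh_n/\sum_{j\le n}h_j\to a+1$.*

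*(iii) If $a<-1$, then $\int_x^\infty f(u)\,du\sim xf(x)/(-a-1)$.*

**Theorem A.3** ([13, Theorem 2.2]). *Let $E[X]=1$, and let $\overline X$ be regularly varying with index $-\delta$, where $\delta>2$. Put $b=E[X^2]/2$. Let $W$ be a sum of independent variables with density $\overline X$, the number of terms being independent of them and equal to $j\ge0$ with probability $(1-\rho)\rho^j$. Then, as $x\to\infty$, uniformly in $0<\rho<1$,*
$$P(W>x)\sim\frac{\rho}{1-\rho}\Big(1-\rho^{x/b}-\rho^{x/b}\frac{(1-\rho)x}{b}\Big)E[(X-x)^+]+\rho^{x/b}.$$
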